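# Beating wavelet thresholding at every signal: Bayes and empirical Bayes rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare Bayesian and thresholding rules through their exact $L_2$ risks, in Gaussian white noise of known level. Consider a hard or soft thresholding rule, or more generally an ordered family of thresholding rules with bounded shrinkage. At each resolution level the threshold may depend on the data in an arbitrary way, within a prescribed range bounded away from zero and infinity. We construct an explicit estimator whose risk is strictly smaller at every signal, and which also satisfies an oracle inequality with constant one with respect to the best levelwise priors. Started from the classical hard or soft rule, it has a strictly larger maxiset, and it is asymptotically minimax with the exact constant on all Besov balls where the truncation bias is negligible. An admissible posterior mean, for a possibly improper prior that we do not exhibit, has the same properties. In contrast, no posterior mean or median from the usual Gaussian or heavy-tailed priors with deterministic hyperparameters dominates hard thresholding. For large thresholds, we show that the improper prior made of a Dirac mass and a slab proportional to $|\beta|$ does.

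*Key Words and Phrases:* dominance, maxiset, thresholding, Bayesian methods, empirical Bayes.

## 1 Introduction

Bayesian wavelet estimators usually have smaller errors than thresholding estimators in numerical studies. See for instance [Abramovich et al., 1998], [Antoniadis et al., 2001] or [Johnstone and Silverman, 2005]. The standard priors make the wavelet coefficients independent, with

$$\beta_{jk}\sim(1-\pi_j)\delta_0+\pi_j\gamma_j, \tag{1}$$

where the slab $\gamma_j$ is a symmetric unimodal density.

[Autin et al., 2006] compared these procedures through their maxisets, that is, the sets of functions estimated at a given rate. They proved that heavy-tailed slabs and Gaussian slabs with large variance both lead to the maxiset of thresholding. So the comparison ends in a tie. Other procedures have larger maxisets (see [Autin, 2008]), but an inclusion of maxisets says nothing about constants, or about a fixed noise level.

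The strongest comparisons that we know of come from general empirical Bayes theory, which goes back to [Robbins, 1951]. [Zhang, 2005] built estimators that are exactly asymptotically minimax on Besov balls. His Theorem 3.6 shows that they dominate thresholding *up to a vanishing fraction of the minimax risk*. [Jiang and Zhang, 2009] obtained much smaller remainders, and asked what is lost by using such methods when the signal is in fact very sparse. All these bounds leave a positive remainder, and so they allow thresholding to win at some signals.

On the other side, it has long been known that thresholding is inadmissible, because admissible rules are analytic ([Sacks, 1963], [Brown, 1971]). This argument provides neither a better rule nor any information on the gain. Explicit improvements have been found for related estimators that shrink a whole vector of dimension at least three ([Sclove et al., 1972], [Shao and Strawderman, 1994]).

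Our goal is to answer the following question. Can a Bayesian procedure be better than thresholding at *every* signal, and better by an order of magnitude at some? We obtain three results.

- The usual rules cannot. No term-by-term shrinkage rule dominates hard thresholding, whatever the threshold (Theorem 1). This excludes Gaussian and heavy-tailed slabs alike.
- An *increasing* slab dominates hard thresholding when the threshold is large (Theorem 2). This gives, in closed form, an admissible improvement of the univariate pretest estimator. However, no term-by-term improvement of the classical hard rule can enlarge its maxiset.
- Once the coefficients are allowed to interact, the answer is positive. Our main result (Theorem 3) applies to arbitrary data-driven thresholds in a prescribed range. It gives an estimator with strictly smaller risk at every signal, which also mimics the best levelwise Bayes rule. It is non-asymptotic. Thus the remainder in Zhang's dominance theorem can be removed, while exact adaptive minimaxity is kept (Theorem 4).

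These results are theoretical. The gain guaranteed at all signals is tiny, the large gains are asymptotic, and our constants are not meant for practical sample sizes.

Section 2 describes the model and the rules, and Section 3 recalls the facts that we need on maxisets and ideal risks. Section 4 deals with term-by-term rules. Section 5 proves the main theorem, and Section 6 draws its maxiset and minimax consequences. A technical lemma is proved in the Appendix.

## 2 Model and estimation rules

We observe $f\in L_2([0,1])$ in Gaussian white noise of known level $\epsilon$. In a periodized orthonormal wavelet basis, this means

$$y_{jk}=\beta_{jk}+\epsilon Z_{jk},\qquad j\ge-1,\quad 1\le k\le 2^{\max(j,0)},$$

with independent standard normal $Z_{jk}$. Fix $J\ge0$ and put $n=2^J$. Our estimators use the $n$ observations of the levels $j<J$, and estimate the other coefficients by zero. We set

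$$X=(y_{jk}/\epsilon)_{j<J,k},\qquad \theta=(\beta_{jk}/\epsilon)_{j<J,k},$$

so that $X\sim\mathcal N(\theta,I_n)$. We often write $i$ for $(j,k)$. An estimator $\hat f$ corresponds to a map $T:\mathbb R^n\to\mathbb R^n$, and

$$\mathbb E\|\hat f-f\|_2^2=\epsilon^2\,\mathbb E|T(X)-\theta|^2+\sum_{j\ge J}\sum_k\beta_{jk}^2. \tag{2}$$

Admissibility refers to this class of estimators.

We denote by $\varphi$ and $\Phi$ the standard normal density and distribution function. For $d:\mathbb R\to\mathbb R$ and real $\theta$, we put $R(\theta,d)=\mathbb E(d(\theta+Z)-\theta)^2$. An estimator is *term-by-term* if $T_i(X)=d_i(X_i)$ for deterministic functions $d_i$. We call $d$ a *shrinkage rule* if it is odd and $0\le d(x)\le x$ for $x\ge0$.

### 2.1 Thresholding rules

**Definition 1.** *Let $0<\rho\le1\le\Lambda$. A Borel function $\eta$ is a $(\rho,\Lambda)$-thresholding function if, for all $x$, the number $\eta(x)$ lies between $0$ and $x$, and*

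$$\eta(x)=0\ \text{ if }|x|\le\rho,\qquad |\eta(x)-x|\le\Lambda .$$

*A tuned thresholding rule with parameters $(\rho,\Lambda)$ is an estimator*

$$T_{jk}(X)=\eta_{\hat t_j(X)}(X_{jk}).$$

*Here $(\eta_t)_{t\in\mathcal T}$, with $\mathcal T\subset\mathbb R$, is a jointly measurable family of $(\rho,\Lambda)$-thresholding functions such that $|\eta_t(x)|$ is nonincreasing in $t$. The maps $\hat t_j:\mathbb R^n\to\mathcal T$ are arbitrary measurable maps.*

This covers hard and soft thresholding with any thresholds in $[\rho,\Lambda]$. They may be fixed, or selected by unbiased risk estimation, cross-validation or false discovery rate. It also covers the posterior medians of [Johnstone and Silverman, 2005], for a fixed heavy-tailed slab and weights estimated in a compact subinterval of $(0,1)$.

Put $L=\log(1/\epsilon)$ and $t_\epsilon=\epsilon\sqrt L$, and let $j_\epsilon$ be the smallest integer such that $2^{j_\epsilon}\ge t_\epsilon^{-2}$. The *classical* hard and soft rules $\hat f^T$ and $\hat f^S$ use $J=j_\epsilon$ and threshold the $y_{jk}$ at $mt_\epsilon$, where $m$ is a constant.

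### 2.2 Bayesian rules

We allow improper priors. If a prior $\pi$ on $\mathbb R$ has a finite marginal density $g=\varphi*\pi$, its posterior mean is

$$d(x)=x+g'(x)/g(x). \tag{3}$$

For the priors (1) with Gaussian or heavy-tailed slabs, the posterior mean and the posterior median are continuous shrinkage rules (see Section 2 of [Autin et al., 2006]).

We use two results of [Brown, 1971].

**(B1)** An admissible estimator of $\theta\in\mathbb R^n$ with finite risk is almost everywhere the posterior mean of a $\sigma$-finite prior.

**(B2)** In dimension one, the rule (3) is admissible if $g'/g$ is bounded and $\int_0^\infty 1/g=\int_{-\infty}^01/g=\infty$.

## 3 Maxisets, functional spaces and ideal risk

The maxiset of a procedure for the rate $\alpha_\epsilon$ is

$$MS(\hat f,\alpha_\epsilon)=\{f:\ \mathbb E\|\hat f-f\|_2^2=O(\alpha_\epsilon)\text{ as }\epsilon\to0\}.$$

For $s>0$ and $0<p,q\le\infty$, the Besov ball $B^s_{p,q}(C_0)$ is defined by

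$$|\beta_{-1,1}|^q+\sum_{j\ge0}\big(2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_p\big)^q\le C_0^q,$$

with the usual change if $q=\infty$. Throughout, we write

$$r=\frac2{2s+1},\qquad s'=s-\Big(\frac1p-\frac12\Big)_+ ,$$

so that $2-r=4s/(2s+1)$. The weak Besov space $W_r$ is defined by either of the equivalent conditions

$$\sup_{u>0}u^{r-2}\sum_{j,k}\beta_{jk}^2\mathbf 1\{|\beta_{jk}|\le u\}<\infty,\qquad \sup_{u>0}u^r\,\#\{(j,k):|\beta_{jk}|>u\}<\infty .$$

From now on $m\ge2$ is fixed, and large enough for the following result of [Kerkyacharian and Picard, 2000] to hold:

$$MS(\hat f^T,t_\epsilon^{2-r})=MS(\hat f^S,t_\epsilon^{2-r})=B^{s/(2s+1)}_{2,\infty}\cap W_r. \tag{4}$$

The ideal risk of level $j$, and the ideal risk with truncation at $J$, are

$$R_j^*=\inf_d\sum_kR(\beta_{jk}/\epsilon,d),\qquad \mathcal R^*_\epsilon(f)=\epsilon^2\sum_{j<J}R_j^*+\sum_{j\ge J}\sum_k\beta_{jk}^2 .$$

The infimum is over all Borel functions. It is attained by the posterior mean whose prior is the empirical distribution of the level. In particular, $\mathcal R_\epsilon^*(f)$ is at most the risk of any posterior mean or median built on (1), even when $\pi_j$ and $\gamma_j$ are chosen knowing $f$.

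Let $B=B^s_{p,q}(C_0)$ with $s'>0$, and let $\mathcal R_\epsilon(B)$ be its minimax risk among all estimators. Then

$$\mathcal R_\epsilon(B)\asymp\epsilon^{2-r},\qquad \sup_{f\in B}\ \epsilon^2\sum_{j\ge-1}R_j^*=(1+o(1))\,\mathcal R_\epsilon(B). \tag{5}$$

See [Donoho and Johnstone, 1998], and (3.10), (3.11) and Theorem 7.3 in [Zhang, 2005].

## 4 Results for term-by-term rules

In this section, $\eta^H(x)=x\mathbf 1\{|x|>\lambda\}$ and $K_\theta(x)=\varphi(x-\theta)+\varphi(x+\theta)$. For a scalar $X\sim\mathcal N(\theta,1)$, Stein's identity gives

$$R(\theta,\eta^H)=1+\mathbb E\big[(X^2-2)\mathbf 1\{|X|\le\lambda\}\big]+2\lambda K_\theta(\lambda). \tag{6}$$

### 4.1 Gaussian and heavy-tailed priors

**Theorem 1.** *Let $\lambda>0$. Let $\hat f$ be a term-by-term estimator, with rules $d_i$, whose risk at every $f$ is at most that of hard thresholding at $\epsilon\lambda$.*

1. *If $d_i$ is a shrinkage rule, then $d_i=\eta^H$ almost everywhere.*
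2. *No $d_i$ is the posterior mean of a proper prior.*
3. *If the assumption holds for all small $\epsilon$, with $\lambda=m\sqrt L$ and $J=j_\epsilon$, then $MS(\hat f,t_\epsilon^{2-r})=MS(\hat f^T,t_\epsilon^{2-r})$ for all $s>0$.*

**Remark 1.** By the first point, each of the Gaussian or heavy-tailed rules of Section 2.2 is strictly worse than hard thresholding at some signal. No deterministic choice of the variance or of the weight avoids this.

The proof uses the differential inequality method of [Hodges and Lehmann, 1951]. The third point uses a constrained risk argument in the manner of [Brown and Low, 1996] and [Cai, 2008].

**Proof of Theorem 1:** Let $d$ have finite risk everywhere, and put $B(\theta)=\theta-\mathbb E\,d(\theta+Z)$. This function is smooth on $\mathbb R$, and the Cramér–Rao inequality gives

$$R(\theta,d)\ge B^2+(1-B')^2\ge1+B^2-2B'.$$

By (6), $R(\theta,\eta^H)\le1+e(\theta)$ for $\theta\ge\lambda$, where $e(\theta)=(2\lambda^3+4\lambda)\varphi(\theta-\lambda)$.

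Suppose that $R(\cdot,d)\le R(\cdot,\eta^H)-c$ for some $c>0$. Then $2B'\ge B^2+c/2$ for all large $\theta$. This forces $B$ to explode at a finite point, which is impossible. So each of the numbers $\sup_\theta[R(\theta,d_i)-R(\theta,\eta^H)]$ is nonnegative. By assumption their sum is nonpositive. Therefore each $d=d_i$ satisfies

$$R(\theta,d)\le R(\theta,\eta^H)\quad\text{for all }\theta. \tag{7}$$

On $[\lambda,\infty)$, the function $Y=B-\frac12\int_\theta^\infty e$ then satisfies $Y'\ge B^2/2\ge Y_+^2/2$. It would explode if it were positive somewhere. Hence

$$B(\theta)\le C_\lambda\varphi(\theta-\lambda),\qquad\theta\ge\lambda. \tag{8}$$

If $d$ is a shrinkage rule, then

$$\frac{B(\theta)}{\varphi(\theta-\lambda)}=\int_0^\infty(x-d(x))(1-e^{-2\theta x})\,e^{\theta(x-\lambda)-(x^2-\lambda^2)/2}\,dx,$$

and the integrand is nonnegative. By (8) and Fatou's lemma, $d(x)=x$ for almost all $|x|>\lambda$. Then (7) at $\theta=0$ forces $d=0$ almost everywhere on $[-\lambda,\lambda]$. This proves the first point.

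If $d$ is the posterior mean of a proper prior, (3) gives $B(\theta)=-\frac{d}{d\theta}\mathbb E\log g(\theta+Z)$. By (8), $\mathbb E\log g(\theta+Z)$ stays bounded below as $\theta\to+\infty$. But it is at most $\log\mathbb E\,g(\theta+Z)$, which tends to $-\infty$. This proves the second point.

For the third point, put $R_0=R(0,\eta^H)$, so that $R_0\le4\lambda\varphi(\lambda)$ for $\lambda\ge1$. By (7) and the Cauchy–Schwarz inequality, $(\mathbb E\,d(\theta+Z))^2\le R_0e^{\theta^2}$. For $|\theta|\le\lambda/2$ and $\lambda$ large, we deduce

$$R(\theta,d)\ge\theta^2/2-R_0\big(1+\theta^2e^{\lambda^2/4}\big)\ge\theta^2/4-R_0 .$$

Since $m\ge2$, we have $n\epsilon^2R_0=O(t_\epsilon^2)$. So every $f\in MS(\hat f,t_\epsilon^{2-r})$ satisfies

$$\sum_{j\ge j_\epsilon}\sum_k\beta_{jk}^2+\sum_{j,k}\beta_{jk}^2\mathbf 1\{|\beta_{jk}|\le mt_\epsilon/2\}=O(t_\epsilon^{2-r}).$$

Letting $\epsilon$ vary shows that $f$ belongs to the space in (4). The reverse inclusion follows from the assumption. $\square$

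### 4.2 A prior with an increasing slab

Theorem 1 suggests that a better rule should push large observations slightly outwards. This is what an increasing slab does. Slabs vanishing at the origin were introduced for testing purposes by [Johnson and Rossell, 2010]. Let

$$G(x)=\mathbb E|x+Z|=x(2\Phi(x)-1)+2\varphi(x).$$

**Theorem 2.** *There exists $\lambda_0$ such that the following holds for $\lambda\ge\lambda_0$. Let $w=e^{-1/2}\varphi(\lambda)/\lambda$, and let*

$$d(x)=\frac{w\,(xG(x)+G'(x))}{\varphi(x)+wG(x)}$$

*be the posterior mean for the improper prior $\delta_0+w|\theta|\,d\theta$. Then $d$ is admissible in dimension one, and*

$$R(\theta,d)<R(\theta,\eta^H)\quad\text{for all }\theta\in\mathbb R.$$

*In particular, for $\lambda=m\sqrt L$, $J=j_\epsilon$ and $\epsilon$ small, the estimator $\hat\beta_{jk}=\epsilon\,d(y_{jk}/\epsilon)$ has strictly smaller risk than $\hat f^T$ at every $f\in L_2$.*

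**Proof of Theorem 2:** The marginal $g=\varphi+wG$ is equivalent to $w|x|$ at infinity, and $g'/g$ is bounded. So (B2) gives admissibility.

In this proof, put

$$p=wG/g,\qquad q=1-p,\qquad\sigma=G'/G,\qquad V=\sigma^2-2G''/G,$$

so that $d=p(x+\sigma)$. For $x\ge0$ we have $x\le G\le x+1$, $0\le G'\le1$ and $0\le G''\le\min(G,1)$. Also $V(x)\ge1/(2x^2)$ for large $x$, and

$$\frac{p(x)}{q(x)}=e^{-1/2}\,\frac{G(x)}\lambda\,e^{(x^2-\lambda^2)/2}. \tag{9}$$

By Stein's identity, $R(\theta,d)-1$ is the expectation of

$$2g''/g-(g'/g)^2=q(x^2-2)-pV+pq(x+\sigma)^2$$

at $x=X$. Both risks are even, so we take $\theta\ge0$. Using (6),

$$\Delta(\theta):=R(\theta,\eta^H)-R(\theta,d)=2\lambda K_\theta(\lambda)+\int_0^\infty D(x)K_\theta(x)\,dx, \tag{10}$$

where

$$D=\begin{cases}d^2-2p\,(G+xG'+G'')/G&\text{on }[0,\lambda],\\ pV-q(x^2-2)-pq(x+\sigma)^2&\text{on }(\lambda,\infty).\end{cases}$$

*A limit function.* Let $P(u)=(1+e^{1/2-u})^{-1}$ and

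$$\Psi(b)=2+\int_{\mathbb R}\big(P(u)^2-\mathbf 1\{u>0\}\big)e^{-bu}\,du .$$

This function is continuous on $(-1,2)$. For $0<b<2$, the beta integral gives

$$\Psi(b)=2+e^{-b/2}\,\Gamma(b)\Gamma(2-b)-1/b .$$

For $0<b<1$, we have $\Gamma(b)\Gamma(2-b)=(1-b)\pi/\sin(\pi b)\ge(1-b)/b$. Hence

$$\Psi(b)\ge2+\frac{(1-b/2)(1-b)-1}b\ge\frac12 .$$

Moreover $\Psi(1)=1+e^{-1/2}$. We can therefore fix $\kappa\in(0,1)$ such that $\Psi>0$ on $[-\kappa,1]$.

*The case $\theta\le(1+\kappa)\lambda$.* By compactness, it suffices to consider sequences with $\lambda\to\infty$ and $\theta/\lambda\to a\in[0,1+\kappa]$, and to prove that

$$\liminf\frac{\Delta(\theta)}{\lambda K_\theta(\lambda)}>0.$$

Put $b=1-a$ and $x=\lambda+u/\lambda$. For fixed $u$, (9) gives $p(x)\to P(u)$ and $d(x)/\lambda\to P(u)$. Also

$$\frac{K_\theta(x)}{K_\theta(\lambda)}=\frac{\varphi(x)\cosh(\theta x)}{\varphi(\lambda)\cosh(\theta\lambda)}\longrightarrow e^{-bu}.$$

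For $u>0$, this ratio is at most $e^{\kappa u}$, and $q(x)\le e^{1/2-u}$.

We divide (10) by $\lambda K_\theta(\lambda)$ and examine each term.

- On $(\lambda,\infty)$, the term $pV$ is nonnegative. By dominated convergence, the other terms contribute $-\int_0^\infty(1-P^2)e^{-bu}du$ in the limit.
- On $[0,\lambda]$, by Fatou's lemma, the term $d^2$ contributes at least $\int_{-\infty}^0P^2e^{-bu}du$ in the limit.
- Since $p/G\le w/\varphi$, the remaining term is bounded in absolute value by
$$\frac{2e^{-1/2}}{\lambda^2}\int_0^\lambda(2x+2)\frac{\cosh(\theta x)}{\cosh(\theta\lambda)}\,dx .$$
This is always at most $2e^{-1/2}+o(1)$. If $a>0$, it is $O(1/(\lambda\theta))=o(1)$.

So the lower limit is at least $\Psi(b)>0$ if $a>0$. If $a=0$, it is at least $\Psi(1)-2e^{-1/2}=1-e^{-1/2}>0$.

*The case $\theta>(1+\kappa)\lambda$.* Let $x_1=(\lambda+\theta)/2$. Then $\theta-x_1=x_1-\lambda\ge c\theta$, where constants now depend only on $\kappa$. On $[0,x_1]$ we have $D\ge-C\theta^2$, and $\int_0^{x_1}K_\theta\le e^{-c\theta^2}$. On $(x_1,\infty)$, (9) gives $q\le2e^{-c\theta^2}$, so that $D\ge1/(4x^2)-Cx^2e^{-c\theta^2}$. Therefore

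$$\Delta(\theta)\ge c\,\theta^{-2}-C\theta^2e^{-c\theta^2},$$

which is positive when $\lambda$ is large. $\square$

## 5 Dominating every tuned thresholding rule

The rule of Theorem 2 beats hard thresholding everywhere but, by Theorem 1, it has the same maxiset. We now let the coefficients interact.

**Theorem 3.** *There is an absolute constant $M_0$ with the following property. Let $\epsilon>0$ and $J\ge0$. Let $\hat f$ be a tuned thresholding rule with parameters $(\rho,\Lambda)$, and let $M$ be an integer such that*

$$M\ge M_0\big(\Lambda^2+\log(n/\rho)\big). \tag{11}$$

*Then the estimator $f^*$ defined in (20) below satisfies, for every $f\in L_2$,*

$$\mathbb E\|f^*-f\|_2^2<\mathbb E\|\hat f-f\|_2^2 \tag{12}$$

*and*

$$\mathbb E\|f^*-f\|_2^2\le\mathcal R_\epsilon^*(f)+\epsilon^2\Big(M^{18}+4\Lambda^2\,\#\{(j,k):|\beta_{jk}|>\epsilon M/2\}\Big). \tag{13}$$

*Moreover, there is a $\sigma$-finite prior on the coefficients of the levels $j<J$ whose posterior mean is admissible and satisfies (12) and (13) for every $f$.*

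**Remark 2.** For thresholds between $1/n$ and a multiple of $\sqrt{\log n}$, one can take $M$ of order $\log n$. We have made no effort to reduce the exponent $18$.

The proof rests on two propositions. The first lowers the risk of a thresholding function by a small but quantified amount at every point. The second replaces thresholding by an empirical Bayes rule whenever the data show that this lowers the loss. A wrong replacement is so unlikely that the first gain pays for it.

In this section and in the Appendix, $C$ denotes absolute constants. We take $M_0$ large with respect to them. Note that (11) gives $M\ge M_0$ and $\log n\le M/M_0$.

### 5.1 An explicit improvement of any thresholding function

Let $\eta$ be a $(\rho,\Lambda)$-thresholding function. Put

$$a=\rho/2,\qquad z=\Lambda+1,\qquad\omega(x)=(1+|x|)^{-2},\qquad F(x)=\exp\int_0^x\eta .$$

If $\eta$ were a posterior mean, $F$ would be the Laplace transform of a positive measure. It would then have a nonnegative integral against any finitely supported signed measure whose Laplace transform is a square. We use the failure of this classical property to find a direction of improvement. Define

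$$A=\frac{F(2z)+\int\omega\varphi F}{2\,(F(z+a)-F(z))},\qquad \nu=A^2(\delta_{2a}-2\delta_a+\delta_0)-2A(\delta_{z+a}-\delta_z)+\delta_{2z},$$

and let $\mu$ be the signed measure $\omega\varphi\,dx+\nu$. Finally, set

$$h(x)=\frac1{F(x)\varphi(x)}\int_{(x,\infty)}F\,d\mu,\qquad Q=a^{-2}e^{8z^2},\qquad \eta^\circ=\eta+Q^{-2}h .$$

**Proposition 1.** *For every $(\rho,\Lambda)$-thresholding function $\eta$ and every $\theta\in\mathbb R$,*

$$R(\theta,\eta^\circ)\le R(\theta,\eta)-Q^{-2}(2+|\theta|)^{-2}.$$

**Proof of Proposition 1:** Since $\eta(x)$ lies between $0$ and $x$, we have $1\le F(x)\le e^{x^2/2}$. For the same reason, $F\varphi$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.

Since $\eta\ge1$ on $[z,\infty)$, we have $F(z+a)-F(z)\ge a$. Also $\int\omega\varphi F\le2\varphi(0)<1$. So $0<A\le e^{2z^2}/a$. Finally, $F=1$ on $[0,2a]$, and the choice of $A$ gives

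$$\int F\,d\mu=0 .$$

We first bound $h$. The measure $\nu$ is supported by $[0,2z]$. For $x<0$ we thus have $h(x)F(x)\varphi(x)=-\int_{-\infty}^x\omega\varphi F$, and the monotonicity of $F\varphi$ gives $|h(x)|\le1/(1+|x|)$. For $x\ge0$, the same monotonicity gives

$$|h(x)|\le\frac1{1+x}+\mathbf 1\{x<2z\}\,\frac{(2A+1)^2}{\varphi(2z)}.$$

As $z\ge2$, it follows that

$$(1+|x|)\,|h(x)|\le1+23(1+2z)\,a^{-2}e^{6z^2}\le Q .$$

In other words, $h^2\le Q^2\omega$.

Next, put $H=hF\varphi$ and $U(x)=e^{\theta x-\theta^2/2}/F(x)$. Then $dH=-F\,d\mu$, and $U$ is locally absolutely continuous with $U'=(\theta-\eta)U$. The product $HU=h(x)\varphi(x-\theta)$ vanishes at $\pm\infty$. With $X\sim\mathcal N(\theta,1)$, integration by parts gives

$$\begin{aligned}\mathbb E\big[h(X)(\theta-\eta(X))\big]&=\int HU'=\int e^{\theta x-\theta^2/2}\,d\mu(x)\\&=\mathbb E\,\omega(X)+e^{-\theta^2/2}\big(A(e^{a\theta}-1)-e^{z\theta}\big)^2\ \ge\ \mathbb E\,\omega(X).\end{aligned}$$

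Expanding the square in the risk, we obtain

$$R(\theta,\eta^\circ)\le R(\theta,\eta)-2Q^{-2}\,\mathbb E\,\omega(X)+Q^{-4}\,\mathbb E\,h(X)^2\le R(\theta,\eta)-Q^{-2}\,\mathbb E\,\omega(X).$$

By Jensen's inequality, $\mathbb E\,\omega(X)\ge(2+|\theta|)^{-2}$. $\square$

Proposition 1 requires no continuity, monotonicity or symmetry of $\eta$. This is what makes it applicable to data-driven thresholds.

Indeed, let $T$ be a tuned thresholding rule. When the other coordinates are fixed, $X_i\mapsto T_i(X)$ is a $(\rho,\Lambda)$-thresholding function. Let $T_i^\circ$ be obtained by applying the above correction to this function. Conditioning on the other coordinates and summing over $i$, we get

$$\mathbb E|T^\circ-\theta|^2\le\mathbb E|T-\theta|^2-Q^{-2}\,\Omega(\theta),\qquad \Omega(\theta):=\sum_i(2+|\theta_i|)^{-2}. \tag{14}$$

### 5.2 An empirical Bayes switch

Fix a level $j$, and denote its observations by $X_1,\dots,X_N$ and their means by $\theta_1,\dots,\theta_N$. Put

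$$g(x)=\sum_{i\le N}\varphi(x-\theta_i),\qquad d^*(x)=x+\frac{g'(x)}{g(x)},\qquad I=[-M,M),\qquad\|d\|_g^2=\int_Id^2g .$$

As in [Zhang, 2005], we estimate $d^*$ by estimating $g$, but we do so locally. Split $I$ into $2M^2$ cells of length $1/M$. On each cell $c$, let $e_{c,0},\dots,e_{c,M}$ be the orthonormal Legendre polynomials of $L_2(c)$, extended by zero. For $x\in I$, define

$$\hat g=\sum_{c,l}\Big\lfloor\sum_{i\le N}e_{c,l}(X_i)\Big\rfloor e_{c,l},\qquad \hat d(x)=x+\Big[\frac{\hat g'(x)}{\hat g(x)}\Big]_{-M}^{M}.$$

The derivative is taken within each cell. The bracket denotes truncation to $[-M,M]$, and the ratio is set to zero where $\hat g=0$. The next lemma is proved in the Appendix.

**Lemma 1.** *The function $\hat d$ belongs to a deterministic set of at most $e^{M^4}$ functions, all bounded by $2M$ on $I$. For every $\theta$, with probability at least $1-CM^3e^{-4M}$,*

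$$\|\hat d-d^*\|_g^2\le CM^{16}.$$

Let $\hat\eta=\eta_{\hat t_j(X)}$ be the function used by $T$ at this level, and let

$$D(d,d')=\sum_{i\le N}\mathbf 1_I(X_i)\,\big(d(X_i)-d'(X_i)\big)^2 .$$

We define an estimator $S$, level by level, by

$$S_i=\begin{cases}\hat d(X_i)&\text{if }X_i\in I\text{ and }D(\hat\eta,\hat d)>M^{17},\\ T_i&\text{otherwise.}\end{cases}$$

Zhang's hybrid estimator switches according to an estimate of the size of the signal. Here the test is on the distance between the two rules, because this distance measures the difference between their losses.

**Proposition 2.** *Under (11), for every $\theta\in\mathbb R^n$,*

$$\mathbb E|S-\theta|^2\le\mathbb E|T-\theta|^2+CM^4e^{-M}\,\Omega(\theta), \tag{15}$$

$$\mathbb E|S-\theta|^2\le\sum_{j<J}R_j^*+4\Lambda^2\,\#\{i:|\theta_i|>M/2\}+M^{18}-1. \tag{16}$$

**Proof of Proposition 2:** We use Bernstein's inequality in the following form. Let $\xi_i$ be independent, with $|\xi_i|\le b$ and $\sum\mathbb E\xi_i^2\le v$. Then $|\sum(\xi_i-\mathbb E\xi_i)|\le\sqrt{2vx}+2bx$ with probability at least $1-2e^{-x}$.

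We first work at one level. Let

$$\ell(d)=\sum_{i\le N}\mathbf 1_I(X_i)\,(d(X_i)-\theta_i)^2 .$$

Since $\sum_i(d^*(x)-\theta_i)\varphi(x-\theta_i)=0$, every deterministic $d$ satisfies

$$\mathbb E\,\ell(d)=\mathbb E\,\ell(d^*)+\|d-d^*\|_g^2,\qquad\text{and}\qquad \mathbb E\,\ell(d^*)\le R_j^*. \tag{17}$$

We shall work on the event $\max_i|Z_i|\le M$, whose complement has probability at most $2Ne^{-M^2/2}$. On this event, $X_i\in I$ implies $|\theta_i|\le2M$.

*Reduction to finitely many thresholds.* Group the values of $t$ according to the integer part of $\int_I|\eta_t|g$. This gives at most $NM+1$ classes. Choose a representative in each class, and let $u=\sup|\eta_t|-\inf|\eta_t|$, the extrema being taken over the class.

The family is ordered, so both extrema are limits of monotone sequences. Hence $\int_Iug\le1$, and $0\le u\le M$ on $I$. By Bernstein's inequality, with probability at least $1-2(NM+1)e^{-4M}$, every class satisfies $\sum_i\mathbf 1_I(X_i)u(X_i)\le CM^2$.

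Let $\eta$ be the representative of the class of $\hat\eta$. Both functions have the sign of $x$, so $|\hat\eta-\eta|\le u$. It follows that

$$|\ell(\hat\eta)-\ell(\eta)|+|D(\hat\eta,\hat d)-D(\eta,\hat d)|\le CM^3. \tag{18}$$

*Uniform concentration.* Let $\mathcal D$ consist of the representatives and of the functions in Lemma 1. Then $|\mathcal D|\le e^{2M^4}$. For $d,d'\in\mathcal D$, the difference $\ell(d)-\ell(d')$ is the sum of the variables

$$\xi_i=\mathbf 1_I(X_i)\,(d-d')(X_i)\,\big((d+d')(X_i)-2\theta_i\big).$$

The terms with $|\theta_i|>2M$ vanish on our event. They also satisfy $\mathbb E|\xi_i|\le32M|\theta_i|e^{-\theta_i^2/8}\le1/N$. The other terms are bounded by $32M^2$, and their second moments sum to at most $64M^2\|d-d'\|_g^2$. The terms of $D(d,d')$ obey the same two bounds.

Apply Bernstein's inequality with $x=5M^4$. Outside an event of probability $4e^{-M^4}$, we have for all $d,d'\in\mathcal D$

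$$\begin{aligned}\big|\ell(d)-\ell(d')-\|d-d^*\|_g^2+\|d'-d^*\|_g^2\big|&\le\tfrac14\|d-d'\|_g^2+CM^6,\\ \big|D(d,d')-\|d-d'\|_g^2\big|&\le\tfrac14\|d-d'\|_g^2+CM^6 .\end{aligned} \tag{19}$$

Let $E$ be the event on which all the preceding bounds, and that of Lemma 1, hold at all levels. There are at most $n$ levels, so (11) gives $\mathbb P(E^c)\le e^{-2M}$.

*The losses on $E$.* Put $\tau=\|\eta-\hat d\|_g$. By Lemma 1,

$$\big|\,\|\eta-d^*\|_g^2-\|\hat d-d^*\|_g^2-\tau^2\big|\le2\tau\|\hat d-d^*\|_g\le\tau^2/4+CM^{16}.$$

By (19), $\ell(\eta)-\ell(\hat d)$ is therefore within $\tau^2/2+CM^{16}$ of $\tau^2$. Likewise, $D(\eta,\hat d)$ is within $\tau^2/4+CM^6$ of $\tau^2$. Together with (18), this gives

$$\tfrac25D(\hat\eta,\hat d)-CM^{16}\le\ell(\hat\eta)-\ell(\hat d)\le2D(\hat\eta,\hat d)+CM^{16}.$$

If the switch occurs, the first inequality shows that $\ell(\hat d)\le\ell(\hat\eta)$. If it does not, the second shows that $\ell(\hat\eta)\le\ell(\hat d)+3M^{17}$.

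Let $d_0$ be an element of $\mathcal D$ closest to $d^*$ in the norm $\|\cdot\|_g$. It is deterministic. Since $E$ is not empty, $\|d_0-d^*\|_g^2\le CM^{16}$. By (19), $\ell(\hat d)\le\ell(d_0)+CM^{16}$ on $E$. So, on $E$,

$$\sum_{i\le N}\mathbf 1_I(X_i)(S_i-\theta_i)^2\le\min\big\{\ell(\hat\eta),\ \ell(d_0)+4M^{17}\big\}.$$

Moreover, $\mathbb E\,\ell(d_0)\le R_j^*+CM^{16}$ by (17).

*Conclusion.* We have $S_i=T_i$ when $X_i\notin I$. Hence $|S-\theta|^2\le|T-\theta|^2$ on $E$. When $X_i\in I$, we have $|S_i|\le2M$. The Cauchy–Schwarz inequality then gives

$$\mathbb E\Big[\mathbf 1_{E^c}\sum_i\mathbf 1_I(X_i)(S_i-\theta_i)^2\Big]\le e^{-M}\sum_i(2M+|\theta_i|)^2\,\mathbb P(X_i\in I)^{1/2}\le CM^4e^{-M}\,\Omega(\theta).$$

In the last step we used $\mathbb P(X_i\in I)\le2e^{-\theta_i^2/8}$ for $|\theta_i|>2M$. This proves (15).

The right-hand side of the last display is at most $1$. It remains to treat the coordinates with $X_i\notin I$, for which $|S_i-\theta_i|\le|Z_i|+\Lambda$. Each one with $|\theta_i|>M/2$ contributes at most $4\Lambda^2$ to the risk. For the others, $X_i\notin I$ implies $|Z_i|\ge M/2$, so they contribute at most $1$ in total. Thus

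$$\mathbb E|S-\theta|^2\le\sum_{j<J}R_j^*+5(J+1)M^{17}+2+4\Lambda^2\,\#\{i:|\theta_i|>M/2\}.$$

By (11), this implies (16). $\square$

### 5.3 The estimator

We define $f^*$ as the estimator corresponding to

$$T^*=(1-\alpha)S+\alpha T^\circ,\qquad\alpha=e^{-M/4}. \tag{20}$$

**Proof of Theorem 3:** By (11), $Q^{-2}=(\rho/2)^4e^{-16(\Lambda+1)^2}\ge e^{-M/4}$. The convexity of the loss, (14) and (15) give

$$\mathbb E|T^*-\theta|^2\le\mathbb E|T-\theta|^2+\big(CM^4e^{-M}-e^{-M/2}\big)\Omega(\theta)\le\mathbb E|T-\theta|^2-e^{-M}\,\Omega(\theta).$$

In view of (2), this proves (12).

Next, $\mathbb E|T^\circ-\theta|^2\le\mathbb E|T-\theta|^2\le4\Lambda^2n\le1/\alpha$. So $\mathbb E|T^*-\theta|^2\le\mathbb E|S-\theta|^2+1$, and (13) follows from (16).

Finally, consider the set of estimators whose risk is at most that of $T^*$ at every $\theta$. It is a nonempty convex subset of the Hilbert space $L_2(\mathcal N(0,I_n);\mathbb R^n)$. It is closed, by Fatou's lemma applied along an almost everywhere convergent subsequence. So it has a unique element $T^B$ of minimal norm.

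The squared norm of an estimator is its risk at $\theta=0$. Any estimator at least as good as $T^B$ therefore belongs to the set and has no larger norm, so it equals $T^B$. Hence $T^B$ is admissible, and by (B1) it is a posterior mean. It inherits (12) and (13) from $T^*$. $\square$

## 6 Maxiset and minimax consequences

**Theorem 4.** *For each small $\epsilon$, let $\hat f$ be a tuned thresholding rule with $\rho\ge\epsilon$, $\Lambda\le L^2$ and $j_\epsilon\le J\le L^2$. Take $M=\lceil e^{\sqrt L}\rceil$, and let $f^*$ be either the explicit estimator or the posterior mean of Theorem 3. For small $\epsilon$, the risk of $f^*$ is strictly smaller than that of $\hat f$ at every $f\in L_2$. Moreover, the following statements hold for all $s>0$.*

1. *Let $C_0>0$ and $\kappa\ge0$. Uniformly over the functions such that $\#\{(j,k):|\beta_{jk}|>u\}\le C_0u^{-r}\log^\kappa(1/u)$ for $0<u\le1/e$,*
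$$\mathbb E\|f^*-f\|_2^2\le\mathcal R_\epsilon^*(f)+o(\epsilon^{2-r}).$$

2. *For every Besov ball $B=B^s_{p,q}(C_0)$ with $s'>s/(2s+1)$,*
$$\sup_{f\in B}\mathbb E\|f^*-f\|_2^2=(1+o(1))\,\mathcal R_\epsilon(B).$$
*If $J/L\to\infty$, this holds whenever $s'>0$.*

3. *If $\hat f$ is $\hat f^T$ or $\hat f^S$, then*
$$B^{s/(2s+1)}_{2,\infty}\cap W_r\subsetneq MS(f^*,t_\epsilon^{2-r}).$$
*Furthermore, there is $f\in B^s_{\infty,\infty}$ such that*
$$\frac{\mathbb E\|f^*-f\|_2^2}{\mathbb E\|\hat f-f\|_2^2}=O\big(L^{-2s/(2s+1)}\big).$$

**Remark 3.** The estimator does not depend on $s$, $p$, $q$ or $C_0$. The smaller space in the third point is also the maxiset found by [Autin et al., 2006] for heavy-tailed and large variance Gaussian priors. Exact minimaxity and enlarged maxisets were already known for other estimators. What is new is that they hold together with (12).

**Proof of Theorem 4:** The number $M$ grows faster than any power of $L$ and more slowly than any power of $1/\epsilon$. So (11) holds for small $\epsilon$. Under the assumption of the first point, the remainder in (13) is

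$$\epsilon^2M^{18}+O\big(\epsilon^{2-r}L^{4+\kappa}M^{-r}\big)=o(\epsilon^{2-r}).$$

For the second point, put $\bar p=\min(p,2)$. If $s'>0$, then uniformly on $B$, for $u\le1$,

$$\#\{(j,k):|\beta_{jk}|>u\}\le1+\sum_{j\ge0}\min\big\{2^j,\ (C_0/u)^{\bar p}\,2^{-j\bar ps'}\big\}=O(u^{-r}).$$

So the first point applies. The truncation bias on $B$ is $O(2^{-2Js'})$, which is $o(\epsilon^{2-r})$ under either assumption. We conclude with (5).

For the third point, the inclusion follows from (4) and (12). To see that it is strict, take $\beta_{jk}=j^s2^{-j(s+1/2)}$ for $j\ge1$, and zero otherwise. Then

$$\#\{(j,k):|\beta_{jk}|>u\}\asymp u^{-r}\log^{sr}(1/u).$$

So $f\notin W_r$, while the first point applies. Consider the rule that keeps the levels $j\le j_1$ and discards the others, where $2^{j_1}\asymp(L^{2s}/\epsilon^2)^{1/(2s+1)}$. It shows that

$$\mathcal R_\epsilon^*(f)=O\big(\epsilon^22^{j_1}+j_1^{2s}2^{-2sj_1}\big)=O(t_\epsilon^{2-r}).$$

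Hence $f\in MS(f^*,t_\epsilon^{2-r})$.

Finally, take $\beta_{jk}=2^{-j(s+1/2)}$. The same argument, with $2^{j_1}\asymp\epsilon^{-r}$, shows that the risk of $f^*$ is $O(\epsilon^{2-r})$. On the other hand, for small $\epsilon$, $\hat f$ discards each coefficient smaller than $mt_\epsilon/2$ with probability at least $1/2$. So its risk is at least a constant times $t_\epsilon^{2-r}$. $\square$

## 7 Appendix: Proof of Lemma 1

The Legendre polynomials satisfy $|e_{c,l}|\le\sqrt{(2l+1)M}\le2M$. So $\hat g$ is determined by $2M^2(M+1)$ integers, each taking at most $4MN+2$ values. By (11), this leaves at most $e^{M^4}$ possibilities. Clearly $|\hat d|\le2M$ on $I$.

We use the following score bound, which also appears in [Jiang and Zhang, 2009]:

$$|g'/g|\le v,\qquad\text{where}\quad v=\sqrt{2\log(N\varphi(0)/g)} .$$

To prove it, apply Jensen's inequality to $t\mapsto e^{t^2/2}$ at the points $\theta_i-x$, with the weights $\varphi(x-\theta_i)/g(x)$. Since $|(v^2)'|=2|g'/g|\le2v$, the function $v$ is $1$-Lipschitz.

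Fix a cell $c$ and put $n_c=\int_cg$. It suffices to show that $\int_c(\hat d-d^*)^2g\le CM^{14}$ with probability at least $1-2(M+1)e^{-4M}$, and then to sum over the $2M^2$ cells.

Suppose first that $n_c<1$. We have $v^2g\le2g\log N+1$, so

$$\int_c(\hat d-d^*)^2g\le2M^2n_c+2\int_cv^2g\le CM^2 .$$

Suppose now that $n_c\ge1$. Then $g\ge1$ at some point of $c$. Hence $|g'/g|\le v\le\sqrt{2\log N}+1\le M$ on $c$. So $\log g$ varies by at most $1$ on $c$, and $g\ge Mn_c/e\ge n_c$ there.

Let $P$ be the Taylor polynomial of $g$ of degree $M$ at a point of $c$. Since $|\varphi^{(k)}|\le\sqrt{k!}$, both $|g-P|$ and $|g'-P'|$ are at most $NM^{-M}\le1$ on $c$. By Bernstein's inequality, with probability at least $1-2(M+1)e^{-4M}$,

$$\Big|\sum_{i\le N}e_{c,l}(X_i)-\int_ce_{c,l}\,g\Big|\le CM^2\sqrt{n_c}\qquad\text{for all }l\le M .$$

On this event, the coefficients of the polynomial $\hat g-P$ in the basis $(e_{c,l})_l$ are at most $CM^2\sqrt{n_c}$. So $|\hat g-P|\le CM^4\sqrt{n_c}$ on $c$. By Markov's inequality for polynomials, differentiation multiplies this bound by at most $2M^3$. Therefore, on $c$,

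$$|\hat g-g|\le C_1M^4\sqrt{n_c},\qquad|\hat g'-g'|\le CM^7\sqrt{n_c},$$

where $C_1$ is an absolute constant.

If $n_c<4C_1^2M^8$, we simply use $|\hat d-d^*|\le2M$, which bounds the integral by $CM^{10}$. Otherwise $\hat g\ge g/2$ on $c$, and

$$\Big|\frac{\hat g'}{\hat g}-\frac{g'}g\Big|\le\frac2g\big(|\hat g'-g'|+M|\hat g-g|\big)\le\frac{CM^7}{\sqrt{n_c}} .$$

Truncation to $[-M,M]$ can only reduce this error, because $|g'/g|\le M$. Hence $\int_c(\hat d-d^*)^2g\le CM^{14}$. $\square$
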